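\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Ham}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\HH}}

\begin{document}

\title{A maximum principle for mean-field SDDEs with law-dependent fractional noise, for every Hurst parameter}
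\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control of a mean-field stochastic delay equation driven by a fractional Brownian motion. The control acts on the drift, and the noise coefficient is a deterministic function of time and of the present and delayed laws of the state. Maximum principles for this model were known for Hurst parameter $H>1/2$ and convex control sets. For every $H\in(0,1)$ and every separable metric control set, we solve the state and adjoint equations and prove a pointwise maximum principle, which is also sufficient under a concavity condition. The coefficients are $C^1$ in the state and the laws, with the usual bounds on the derivatives. For $H<1/2$ we also assume that the initial path is $\frac12$-H\"older and that, for some $\gamma>1-2H$, the noise coefficient is $C^{1,\gamma}$ in the laws and, together with its derivative, $\frac\gamma2$-H\"older in time. The exponent is exact: the maximum principle can fail when $\gamma=1-2H$. The main tool is a reflection coupling, which shows that the law of the state has half a derivative in time, in a Besov sense, however small $H$ is.
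\end{abstract}

\section{Introduction}

Stochastic delay differential equations (SDDEs) describe systems that react to their own past. For Brownian noise their control theory is well developed, and the adjoint equation in the maximum principle is an anticipated backward stochastic differential equation (BSDE) \cite{CW,OSZ}.

For a fractional Brownian motion (fBm) the theory depends strongly on the Hurst parameter $H$. Maximum principles for $H>1/2$ are given in \cite{BHOS,HHS}. Some systems with $H<1/2$ are treated by a Girsanov transformation in \cite{BJ14} and, when $H>1/3$, by rough paths in \cite{ZH}. See also \cite{FHTZ} for rough stochastic equations.

In mean-field control the coefficients depend on the law of the state. We refer to \cite{CD} for the Brownian maximum principle and to \cite{GMW} for a version with delay and nonconvex controls.

The problem studied here has all three features. It was posed by Douissi, Hilbert and Agram \cite{DHA}, who state necessary and sufficient conditions for a scalar state and $H>1/2$. Their necessary condition is a variational inequality over a convex control set. They assume that the state, its derivative with respect to the control and the solution of a fractional adjoint BSDE exist. Buckdahn and Jing \cite{BJ17} treat a model without delay, in which the drift may also depend on the law of the control. They work with an open convex control set and a Brownian adjoint equation. Douissi, Wen and Shi \cite{DWS} solve a class of anticipated fractional BSDEs and obtain a sufficient condition. Both papers also assume $H>1/2$.

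We know of no maximum principle for $H<1/2$ in which the noise coefficient $\sigma$ depends on the law. The difficulty is already present in the state equation. A Wiener integrand must have $\frac12-H$ derivatives in $L^2$, whereas the increments of the state give only $H$ derivatives for $t\mapsto\sigma(\PP_{X(t)})$. This count fails for $H\le1/4$ even if $\sigma$ is smooth. In \cite{FHSY,FHL} a law-dependent coefficient is allowed only in front of a noise with $H>1/2$. The rough path theories of \cite{BCD} and \cite{BC} allow $\sigma$ to depend on the state too, but they need $H>1/3$ and have no control, and the second is local in time.

We remove the restrictions on $H$, on the dimension and on the control set from the results of \cite{DHA}. For $H\ge1/2$ we need coefficients of class $C^1$, as in (A1) and (A2) below. For $H<1/2$ we add the H\"older condition (A3), with an exponent $\gamma>1-2H$. In particular, a Lipschitz derivative of $\sigma$ is enough for all $H$. Under these assumptions we prove the following.
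\begin{itemize}
\item The state equation and the adjoint equation have unique solutions on the whole horizon (Theorem \ref{thm:state} and Proposition \ref{prop:adj}).
\item Every optimal control maximizes the Hamiltonian pointwise (Theorem \ref{thm:nec}). The controls need no regularity in time and no Malliavin differentiability.
\item Under a concavity condition, the maximum condition implies optimality (Theorem \ref{thm:suff}).
\end{itemize}
We then show that for every $H<1/2$ the necessary condition is false at $\gamma=1-2H$, whatever process is taken as the adjoint (Theorem \ref{thm:sharp}). As in \cite{DHA}, neither the control nor the state itself enters $\sigma$.

The new ingredient is Proposition \ref{prop:key}. For a Wiener integral plus an adapted drift, it bounds the $L^2(dt)$ norm of the Wasserstein distance between the laws at times $t$ and $t+\tau$ by $C\tau^{1/2}$, for every $H<1/2$. The proof reflects the noise in one Gaussian direction that is independent of the past. Ba\"eza and Catellier \cite{BC} also use the fact that laws are more regular than paths. They obtain it by Gaussian integration by parts, which is not available for general adapted controls. Coupling by reflection is classical for diffusions \cite{LR}, and freezing the equation shortly before the time of interest is a device from \cite{FP}. We define the adjoint by duality, in the spirit of the transposition solutions of \cite{LZ}, and our concavity condition is of Arrow's type \cite{SS}.

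\section{Statement of the problem}\label{sec:problem}

Fix $H\in(0,1)$ and $T,\delta>0$. Let $B=(B^1,\dots,B^d)$ consist of independent standard fBms on $[0,T]$ with Hurst parameter $H$, defined on $(\Omega,\F,\PP)$. Let $(\F_t)$ be its completed natural filtration, with $\F=\F_T$. The norm of $L^2(\Omega)$ is written $\|\cdot\|$. The state takes values in $\R^n$ and satisfies
\begin{equation}\label{state}
\begin{aligned}
dX(t)&=b\big(t,X(t),X(t-\delta),M(t),M(t-\delta),u(t)\big)\,dt+\sigma\big(t,M(t),M(t-\delta)\big)\,dB(t),\\
X(t)&=x_0(t),\qquad t\in[-\delta,0],
\end{aligned}
\end{equation}
where $M(t)=\PP_{X(t)}$. The control $u$ takes values in a separable metric space $\UU$. Its performance is
\[
J(u)=\E\Big[g(X(T),M(T))+\int_0^Tf\big(t,X(t),X(t-\delta),M(t),M(t-\delta),u(t)\big)\,dt\Big].
\]
The functions $b,f,g$ may be random, while $\sigma$ and $x_0$ are deterministic.

Let $(\tilde\Omega,\tilde\F,\tilde\PP)$ be a copy of $(\Omega,\F,\PP)$, and consider the Hilbert space
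\[
\K=\R^n\times\R^n\times L^2(\tilde\Omega;\R^n)\times L^2(\tilde\Omega;\R^n).
\]
We identify a function of $(x,\bar x,m,\bar m)$ with its lift to $\K$, which is obtained at $\bx=(x,\bar x,\xi,\bar\xi)$ by taking for $m,\bar m$ the laws of $\xi,\bar\xi$. The letter $D$ denotes the Fr\'echet derivative on $\K$. For a process $X$ with copy $\tilde X$ on $\tilde\Omega$ we put
\[
\bX(t)=\big(X(t),X(t-\delta),\tilde X(t),\tilde X(t-\delta)\big).
\]
The coefficients in \eqref{state} are then $b(t,\bX(t),u(t))$ and $\sigma(t,\bX(t))$, and the latter is deterministic.

A control is \emph{admissible}, written $u\in\mathcal A$, if it is progressively measurable and
\[
K_u:=\int_0^T\|b(t,0,u(t))\|\,dt<\infty,\qquad \E\int_0^T|f(t,0,u(t))|\,dt<\infty .
\]
In the following assumptions $L$ is a constant and $\chi\in L^2(\Omega)$.
\begin{itemize}
\item[(A1)] The functions $b,f$ are progressively measurable in $(\omega,t)$ and continuous in $u$, and $g$ is measurable in $\omega$ with $\E|g(0)|<\infty$. All three are $C^1$ in $\bx$, with $|Db|\le L$ and $|Df|+|Dg|\le\chi+L|\bx|$. Constant controls are admissible.
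\item[(A2)] The path $x_0$ is continuous. The $\R^{n\times d}$-valued function $\sigma$ is Borel in $t$ and $C^1$ in $\bx$, with $|\sigma(t,0)|+|D\sigma|\le L$.
\item[(A3)] For an exponent $\gamma\in(0,1]$ and all $s,t,\bx,\bx'$, we have $|x_0(t)-x_0(s)|\le L|t-s|^{1/2}$ and
\[
|\sigma(t,0)-\sigma(s,0)|+|D\sigma(t,\bx)-D\sigma(s,\bx')|\le L\big(|t-s|^{1/2}+|\bx-\bx'|\big)^\gamma .
\]
\end{itemize}
\textbf{Standing assumptions.} Except in Section \ref{sec:sharp}, we assume (A1) and (A2). When $H<1/2$ we also assume (A3) with $\gamma>1-2H$.

\medskip
For example, $\sigma=\hat\sigma(\int\phi_1\,dm,\int\phi_2\,d\bar m)$ is allowed for every $H$ if $\hat\sigma,\phi_1,\phi_2$ have bounded Lipschitz derivatives. No ellipticity is required.

A \emph{solution} of \eqref{state} is a progressively measurable process with $\sup_t\|X(t)\|<\infty$ such that $\sigma(\cdot,\bX(\cdot))$ is a Wiener integrand and the integrated equation holds almost surely for each $t$. Modifications are identified.

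\medskip\noindent
\textbf{Problem.} Characterize the optimal controls, that is, the $u^*\in\mathcal A$ with $J(u^*)=\sup_{u\in\mathcal A}J(u)$.

\section{Generalities}

Unless stated otherwise, constants $C$ depend only on $H,T,\delta,\gamma,L$, $\sup|x_0|$ and the dimensions. Integrands are extended by zero outside $[0,T]$.

\subsection{Fractional Brownian motion}

Let $\HH$ be the completion of the step functions on $[0,T]$ for the scalar product
\[
\ip{\one_{[0,t]}}{\one_{[0,s]}}=\tfrac12\big(t^{2H}+s^{2H}-|t-s|^{2H}\big).
\]
We use the same letter for matrix-valued integrands. The Wiener integral $h\mapsto B(h)$ is an isometry into $L^2(\Omega)$. We need three standard facts; see \cite[Chapter 5]{N} and \cite{Jolis}.
\begin{itemize}
\item[(P1)] For every interval $I$ we have $\|h\one_I\|_\HH\le C\|h\|_\HH$, and $t\mapsto h\one_{[0,t]}$ is continuous in $\HH$. Indeed, $\|h\|_\HH^2=c\int|\hat h(\xi)|^2|\xi|^{1-2H}d\xi$, and the Hilbert transform is bounded for this weight \cite{HMW}. The continuity follows by density.
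\item[(P2)] If $H\ge1/2$, then $\|h\|_\HH\le C\|h\|_{L^2}$.
\item[(P3)] If $H<1/2$, put $\alpha=\frac12-H$. Then $\HH$ consists of the $h\in L^2(\R)$ that vanish outside $[0,T]$ and for which
\begin{equation}\label{gagliardo}
\|h\|_\HH^2=\frac{H(1-2H)}2\int_\R\int_\R\frac{|h(s)-h(s')|^2}{|s-s'|^{1+2\alpha}}\,ds\,ds'
\end{equation}
is finite. The Sobolev inequality \cite[Theorem 6.5]{DPV} and Plancherel's identity give
\begin{equation}\label{sobolev}
\|h\|_{L^{1/H}}\le C\|h\|_\HH,\qquad \|h(\cdot+r)-h\|_{L^2}\le C|r|^\alpha\|h\|_\HH .
\end{equation}
\end{itemize}

Let $\EE$ be the Banach space of pairs $z=(a,h)$, where $a$ is a progressively measurable $\R^n$-valued process and $h\in\HH$ is $\R^{n\times d}$-valued. Its norm is $\|z\|_T$, where
\[
\|z\|_t=\int_0^t\|a(s)\|\,ds+\|h\one_{[0,t]}\|_\HH .
\]
We associate with $z$ the processes
\[
(\mathcal Iz)(t)=\int_0^ta(s)\,ds+B(h\one_{[0,t]}),\qquad X^z(t)=x_0(t\wedge0)+(\mathcal Iz)(t),
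\]
where $\mathcal Iz=0$ on $[-\delta,0]$. By (P1) they are adapted and mean-square continuous, so we may take them progressively measurable. Moreover $\sup_{s\le t}\|(\mathcal Iz)(s)\|\le C\|z\|_t$. A second element of $\EE$ will be written $y$, and then $Y=\mathcal Iy$. Thus $\bX^{z+y}=\bX^z+\bY$.

\subsection{Differentiability of functions of measures}

The Wasserstein distance $W_2(m,m')$ is the minimum of $\|\xi-\xi'\|$ over all couplings of $m$ and $m'$. Since $\tilde\Omega$ is atomless, an optimal coupling can be realized on it. The derivative of a lift is expressed through the Lions derivatives \cite{Card,CD} by
\[
D\varphi(\bx)(v,\bar v,\eta,\bar\eta)=\partial_x\varphi\cdot v+\partial_{\bar x}\varphi\cdot\bar v+\tilde\E\big[\partial_m\varphi(\xi)\cdot\eta+\partial_{\bar m}\varphi(\bar\xi)\cdot\bar\eta\big].
\]
A function is called concave if its lift is concave.

\begin{lem}\label{lem:diff}
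Let $F(\omega,t,\bx)$ be real valued, measurable and $C^1$ in $\bx$. Suppose that $F(\cdot,\cdot,0)$ is integrable and that $|DF|\le\chi'+L|\bx|$ with $\chi'\in L^2(\Omega\times[0,T])$. Then $z\mapsto\E\int_0^TF(t,\bX^z(t))dt$ is Fr\'echet differentiable on $\EE$, with derivative $y\mapsto\E\int_0^TDF(t,\bX^z(t))\bY(t)dt$. The analogous statement holds for $\E g(\bX^z(T))$.
\end{lem}

\begin{proof}
The remainder is at most $C\|y\|_T$ times the norm of $DF(t,\bX^z+\lambda\bY)-DF(t,\bX^z)$ in $L^2(d\lambda\,dt\,d\PP)$, where $\lambda\in[0,1]$. As $y\to0$, this difference tends to zero in measure, and its square is uniformly integrable by the growth bound. So its norm tends to zero. The proof for $g$ is the same.
\end{proof}

\subsection{Time regularity of the laws}

\begin{prop}\label{prop:key}
Let $H<1/2$, $z\in\EE$ and $Z=\mathcal Iz$, in any dimension $n$. Then, for $0<\tau<T$,
\[
\int_0^{T-\tau}W_2\big(\PP_{Z(t+\tau)},\PP_{Z(t)}\big)^2dt\le C\tau\,\|z\|_T^2 .
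\]
\end{prop}

\begin{proof}
By homogeneity assume $\|z\|_T=1$. Write $z=(a,h)$, $A(t)=\int_0^ta(s)ds$ and $G(t)=B(h\one_{[0,t]})$, and fix a Borel representative of $h$. Let $\varpi(t)$ be the distance in the statement. In Steps 1 and 2 we fix $t\le T-\tau$ and a length $\ell\ge\tau$, and we put $I=(t,t+\tau]$ and $t_0=(t-\ell)^+$.

\smallskip
\emph{Step 1: a direction orthogonal to the past.} The function
\[
\mu(r)=2H\tau^{-2H}\big(r^{2H-1}-(r+\tau)^{2H-1}\big),\qquad r>0,
\]
is a decreasing probability density. It is comparable to $\tau^{-2H}r^{2H-1}$ for $r\le\tau$ and to $\tau^{1-2H}r^{2H-2}$ for $r\ge\tau$. In particular $\mu\in L^{1/(1-H)}$. For scalar $k\in\HH$ supported in $[0,t]$,
\begin{equation}\label{cov}
\ip{\one_I}{k}=-\frac{\tau^{2H}}2\int_0^\infty k(t-r)\mu(r)\,dr .
\end{equation}
For $k=\one_{[0,s]}$ this is a direct computation, and the general case follows from (P1) and \eqref{sobolev}.

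We move the tail of $\mu$ into $(0,\ell)$ by setting
\[
\mu_\ell(r)=\Big(\mu(r)+\frac1\ell\int_\ell^\infty\mu(s)\,ds\Big)\one_{(0,\ell)}(r).
\]
This is again a probability density. Since $\ell\ge\tau$, the added constant is comparable to $\mu(\ell)$, and hence to $\tau^{1-2H}\ell^{2H-2}$. Therefore
\[
\mu_\ell\le C\mu,\qquad \|\mu-\mu_\ell\|_{L^{1/(1-H)}}\le C\tau^{1-2H}\ell^{H-1}.
\]
By \eqref{sobolev} and the Riesz theorem there is a scalar $\rho\in\HH$ with $\|\rho\|_\HH\le C\tau\ell^{H-1}$ and
\[
\ip\rho k=\frac{\tau^{2H}}2\int_0^\infty k(t-r)(\mu-\mu_\ell)(r)\,dr\qquad\text{for all }k\in\HH .
\]
Put $e=\one_I+\rho$. As $\ip\rho{\one_I}=0$, we have $\ip e{\one_I}=\tau^{2H}$. The orthogonal projection of $\one_I$ on the line through $e$ is thus $\hat e=\tau^{2H}e/\|e\|_\HH^2$, and
\begin{equation}\label{ehat}
\|\hat e\|_\HH\le\tau^H,\qquad\|\one_I-\hat e\|_\HH\le\|\rho\|_\HH\le C\tau\ell^{H-1}.
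\end{equation}
By \eqref{cov}, every $k$ supported in $[0,t]$ satisfies
\begin{equation}\label{ek}
\ip ek=-\frac{\tau^{2H}}2\int_0^\ell k(t-r)\mu_\ell(r)\,dr .
\end{equation}
In particular $e$ is orthogonal to $\one_{[0,s]}$ for all $s\le t_0$.

\smallskip
\emph{Step 2: the reflection.} Let $Rk=k-2\ip ke\,e/\|e\|_\HH^2$, acting entrywise on matrices. This is an isometry of $\HH$ which fixes $\one_{[0,s]}$ for $s\le t_0$. By \eqref{ek},
\[
R(h\one_{[0,t]})=h\one_{[0,t]}+\bar h\,\hat e,\qquad\text{where }\bar h=\int_0^\ell h(t-r)\mu_\ell(r)\,dr .
\]
Let $G'=B(R(h\one_{[0,t]}))$. The centred Gaussian families $(B|_{[0,t_0]},G(t))$ and $(B|_{[0,t_0]},G')$ have the same covariance. Since $A(t_0)$ is a measurable function of $B|_{[0,t_0]}$, the variables $A(t_0)+G(t)$ and $A(t_0)+G'$ have the same law. It follows that
\[
\varpi(t)\le\|A(t+\tau)-A(t_0)\|+\|A(t)-A(t_0)\|+\|G(t+\tau)-G'\| .
\]
The variable $G(t+\tau)-G'$ is the Wiener integral of
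\[
h\one_I-\bar h\hat e=(h-h(t))\one_I+h(t)(\one_I-\hat e)+(h(t)-\bar h)\hat e .
\]
Using \eqref{ehat} and $\mu_\ell\le C\mu$, we obtain
\begin{equation}\label{pointwise}
\varpi(t)\le2\int_{t-\ell}^{t+\ell}\|a(s)\|\,ds+C|h(t)|\tau\ell^{H-1}+C\big(\Theta_1(t)+\Theta_2(t)\big),
\end{equation}
where the last two terms do not depend on $\ell$:
\[
\Theta_1(t)=\|(h-h(t))\one_{(t,t+\tau]}\|_\HH,\qquad\Theta_2(t)=\tau^H\int_0^\infty|h(t)-h(t-r)|\mu(r)\,dr .
\]

\smallskip
\emph{Step 3: the terms $\Theta_1$ and $\Theta_2$.} Minkowski's inequality and \eqref{sobolev} give
\[
\|\Theta_2\|_{L^2}\le C\tau^H\int_0^\infty r^\alpha\mu(r)\,dr=C\tau^{H+\alpha}=C\tau^{1/2}.
\]
The integral converges because $\alpha+2H-2<-1$. By \eqref{gagliardo},
\[
\Theta_1(t)^2\le C\int_I\int_I\frac{|h(s)-h(s')|^2}{|s-s'|^{1+2\alpha}}\,ds\,ds'+C\int_0^\tau|h(t+r)-h(t)|^2\big(r^{-2\alpha}+(\tau-r)^{-2\alpha}\big)dr .
\]
We integrate in $t$. A given pair $s,s'$ lies in $I$ for a set of $t$ of measure at most $\tau$, so the first term contributes at most $C\tau$. By \eqref{sobolev}, the second contributes at most $C\int_0^\tau r^{2\alpha}(r^{-2\alpha}+(\tau-r)^{-2\alpha})dr=C\tau$.

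\smallskip
\emph{Step 4: the choice of $\ell$.} Let
\[
\nu(t)=1+|h(t)|^{1/H}+\sup_{r>0}\frac1{2r}\int_{t-r}^{t+r}\|a(s)\|\,ds .
\]
By \eqref{sobolev} and the Hardy--Littlewood maximal inequality, the set $\{t\in[0,T]:\nu(t)>\lambda\}$ has measure at most $C/\lambda$. Put $x=\tau\nu(t)$. If $x\le1$, choose $\ell=\tau x^{-(1-H)/(2-H)}\ge\tau$. Then
\[
\ell\,\nu(t)=x^{1/(2-H)},\qquad|h(t)|\tau\ell^{H-1}\le x^{H+(1-H)^2/(2-H)}=x^{1/(2-H)} .
\]
If $x>1$, we simply use $\varpi(t)\le\|Z(t+\tau)-Z(t)\|\le C$. In both cases
\[
\varpi(t)\le C\min\{1,\tau\nu(t)\}^{1/(2-H)}+C\big(\Theta_1(t)+\Theta_2(t)\big).
\]
Finally, $\vartheta=2/(2-H)$ is larger than $1$, so
\[
\int_0^T\min\{1,\tau\nu(t)\}^\vartheta dt\le\int_0^1\vartheta\lambda^{\vartheta-1}\frac{C\tau}\lambda\,d\lambda\le C\tau .
\]
Together with Step 3, this proves the proposition.
\end{proof}

We now transfer this regularity to the noise coefficient. For a bounded Borel function $\varphi$ on $[0,T]$, let $N(\varphi)=\sup|\varphi|$ and $\theta=1$ if $H\ge1/2$. If $H<1/2$, let
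\[
N(\varphi)=\sup|\varphi|+\sup_{0<\tau<T}\tau^{-\gamma/2}\Big(\int_0^{T-\tau}|\varphi(t+\tau)-\varphi(t)|^2dt\Big)^{1/2},\qquad\theta=1-\frac{1-2H}\gamma .
\]
The condition $\gamma>1-2H$ says exactly that $\theta>0$. For every interval $I\subset[0,T]$,
\begin{equation}\label{interp}
\|\varphi\one_I\|_\HH\le C\|\varphi\|_{L^2(I)}^\theta N(\varphi)^{1-\theta}\le C|I|^{\theta/2}N(\varphi).
\end{equation}
For $H\ge1/2$ this is (P2). For $H<1/2$, the function $\psi=\varphi\one_I$ satisfies
\[
\|\psi(\cdot+\tau)-\psi\|_{L^2(\R)}\le C\min\{\|\psi\|_{L^2},\tau^{\gamma/2}N(\varphi)\},\qquad\tau>0,
\]
because the endpoints of $I$ contribute at most $C\min\{\tau,T\}^{1/2}\sup|\varphi|$. We insert this in \eqref{gagliardo} and split the integral over $\tau$ at the point where the two bounds agree. This gives \eqref{interp}.

For $z,y\in\EE$ define the deterministic functions
\[
S(z)(t)=\sigma(t,\bX^z(t)),\qquad(\Sigma_zy)(t)=D\sigma(t,\bX^z(t))\bY(t).
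\]

\begin{lem}\label{lem:S}
For all $z,z',y\in\EE$,
\begin{gather}
N(S(z))\le C(1+\|z\|_T),\qquad N(\Sigma_zy)\le C(1+\|z\|_T)\|y\|_T,\label{S1}\\
N(S(z)-S(z'))\le C(1+\|z\|_T+\|z'\|_T)\|z-z'\|_T .\label{S2}
\end{gather}
Moreover $S:\EE\to\HH$ is Fr\'echet differentiable, and its derivative at $z$ is $\Sigma_z$.
\end{lem}

\begin{proof}
The bounds on the suprema in \eqref{S1} follow from (A2). So let $H<1/2$ and, by linearity, $\|y\|_T=1$. Put $V=(X^z,Y)$ and $\varpi(t)=W_2(\PP_{V(t+\tau)},\PP_{V(t)})$ for $-\delta\le t\le T-\tau$. For $t\le-\tau$ we have $\varpi(t)\le L\tau^{1/2}$. For $-\tau<t<0$ we have $\varpi(t)\le C(1+\|z\|_T)$. For $t\ge0$ we apply Proposition \ref{prop:key} in dimension $2n$. Hence $\Delta(t)=\varpi(t)+\varpi(t-\delta)$ satisfies
\begin{equation}\label{Delta}
\int_0^{T-\tau}\Delta(t)^2dt\le C\tau(1+\|z\|_T)^2 .
\end{equation}

The value $(\Sigma_zy)(t)$ is the derivative at $\lambda=0$ of
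\[
\sigma\big(t,\PP_{X^z(t)+\lambda Y(t)},\PP_{X^z(t-\delta)+\lambda Y(t-\delta)}\big).
\]
It does not change if $V(t)$ and $V(t-\delta)$ are replaced, separately, by variables with the same laws. We choose on $\tilde\Omega$ an optimal coupling of $V(t)$ with $V(t+\tau)$, and one of $V(t-\delta)$ with $V(t+\tau-\delta)$. This gives $\bx,\bx',\by,\by'\in\K$ with
\[
(\Sigma_zy)(t)=D\sigma(t,\bx)\by,\qquad(\Sigma_zy)(t+\tau)=D\sigma(t+\tau,\bx')\by',
\]
and also $S(z)(t)=\sigma(t,\bx)$ and $S(z)(t+\tau)=\sigma(t+\tau,\bx')$. They satisfy $|\bx-\bx'|+|\by-\by'|\le2\Delta(t)$, $|\by|\le C$ and $|\bx|\le C(1+\|z\|_T)$. By (A2) and (A3),
\begin{align*}
|S(z)(t+\tau)-S(z)(t)|&\le C\Delta(t)+C\tau^{\gamma/2}(1+\|z\|_T),\\
|(\Sigma_zy)(t+\tau)-(\Sigma_zy)(t)|&\le C\Delta(t)+C\big(\tau^{1/2}+\Delta(t)\big)^\gamma .
\end{align*}
Now \eqref{S1} follows from \eqref{Delta} and Jensen's inequality.

For any $H$ and any $y$, we have $S(z+y)-S(z)=\int_0^1\Sigma_{z+\lambda y}y\,d\lambda$ pointwise in $t$. With Minkowski's inequality this gives \eqref{S2}. It also shows that $r_y=(S(z+y)-S(z)-\Sigma_zy)/\|y\|_T$ has $N(r_y)$ bounded as $y\to0$. For each $t$ we have $r_y(t)\to0$, so $\|r_y\|_{L^2}\to0$ by dominated convergence. Then $\|r_y\|_\HH\to0$ by \eqref{interp}.
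\end{proof}

\subsection{The state equation}

For $u\in\mathcal A$ define $\Gamma_u:\EE\to\EE$ by $\Gamma_u(z)=\big(b(\cdot,\bX^z(\cdot),u(\cdot)),S(z)\big)$. The solutions of \eqref{state} are exactly the processes $X^z$ with $z=\Gamma_u(z)$.

\begin{thm}\label{thm:state}
Under the standing assumptions, \eqref{state} has a unique solution for every $u\in\mathcal A$. It is $X^{z^u}$, where $z^u$ is the unique fixed point of $\Gamma_u$. If $K_u,K_{u'}\le K$, then
\begin{equation}\label{stab}
\|z^{u'}-z^u\|_T\le C_K\int_0^T\big\|b(t,\bX^{z^u}(t),u'(t))-b(t,\bX^{z^u}(t),u(t))\big\|\,dt .
\end{equation}
\end{thm}

\begin{proof}
Let $I=(s,t]$ and $K_u\le K$. The restriction of $\Gamma_u(z)$ to $[0,t]$ depends only on $z\one_{[0,t]}$. Hence (A1), \eqref{interp} and Lemma \ref{lem:S} give
\begin{align}
\|\one_I\Gamma_u(z)\|_T&\le K+C_0|I|^{\theta/2}(1+\|z\|_t),\label{G1}\\
\|\one_I(\Gamma_u(z)-\Gamma_u(z'))\|_T&\le C_0|I|^{\theta/2}(1+\|z\|_t+\|z'\|_t)\|z-z'\|_t .\label{G2}
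\end{align}
Say that $z$ solves the equation up to $t$ if $z=\one_{[0,t]}\Gamma_u(z)$. For such $z$, and for $C_0|I|^{\theta/2}\le\frac12$, \eqref{G1} yields $\|z\|_t\le2\|z\|_s+2K+1$. The same holds on all earlier intervals of this length. By iteration $\|z\|_t\le K_1$, where $K_1$ depends on $K$ but not on $t$.

Put $K_2=K_1+2K+1$, and partition $[0,T]$ into intervals $I$ with $C_0|I|^{\theta/2}(1+2K_1+2K_2)\le\frac12$. Suppose that $z$ solves the equation up to the left endpoint of one such $I$. By \eqref{G1} and \eqref{G2}, the map $y\mapsto\one_I\Gamma_u(z+y)$ is a contraction of $\{y=\one_Iy:\|y\|_T\le K_2\}$ into itself. If $y$ is its fixed point, then $z+y$ solves the equation up to the right endpoint. Finitely many steps give existence.

Let $z$ and $z'$ be fixed points of $\Gamma_u$ and $\Gamma_{u'}$, and let $\varepsilon=\|\Gamma_{u'}(z)-\Gamma_u(z)\|_T$. This is the integral in \eqref{stab}. On each interval of the partition, \eqref{G2} applied to $u'$ gives
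\[
\|z'-z\|_t\le\|z'-z\|_s+\tfrac12\|z'-z\|_t+\varepsilon .
\]
Iteration proves \eqref{stab}, and the case $u'=u$ gives uniqueness.
\end{proof}

\section{Necessary maximum principle}

Fix $u^*\in\mathcal A$, and write $z^*=z^{u^*}$, $X^*=X^{z^*}$ and $\Sigma^*=\Sigma_{z^*}$. A star on a coefficient means that it is evaluated along $(\bX^*,u^*)$. We define the Hamiltonian by
\[
\Ham(t,\bx,u,p)=f(t,\bx,u)+p\cdot b(t,\bx,u).
\]
The noise term does not contain the control, and we keep it apart because for $H<1/2$ it need not have a value at a given time.

Let $\mathcal P$ be the space of progressively measurable $\R^n$-valued processes with $\operatorname{ess\,sup}_t\|p(t)\|<\infty$. Every bounded linear form on $\EE$ can be written uniquely as
\begin{equation}\label{Lambda}
\Lambda(y)=\E\int_0^Tp(t)\cdot a(t)\,dt+\ip qk,\qquad y=(a,k),
\end{equation}
with $p\in\mathcal P$ and $q\in\HH$. Indeed, the Riesz theorem on the dense subspace of square-integrable $a$ gives $p$. Testing with $a=p\one_E$ then gives $\int_E\|p\|^2dt\le\|\Lambda\|\int_E\|p\|dt$ for all Borel sets $E\subset[0,T]$, so $p\in\mathcal P$.

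The \emph{adjoint equation} asks for $(p,q)\in\mathcal P\times\HH$ such that the form \eqref{Lambda} satisfies
\begin{equation}\label{adj}
\Lambda(y)=\E\Big[Dg^*\,\bY(T)+\int_0^TD\Ham(t,\bX^*(t),u^*(t),p(t))\bY(t)\,dt\Big]+\ip q{\Sigma^*y}\qquad\text{for all }y\in\EE .
\end{equation}

\begin{prop}\label{prop:adj}
Under the standing assumptions, \eqref{adj} has a unique solution for every $u^*\in\mathcal A$.
\end{prop}

\begin{proof}
Let $\mathcal Ky=(Db^*(\cdot)\bY(\cdot),\Sigma^*y)$. As in \eqref{G2}, for $I=(s,t]$ we have
\[
\|\one_I\mathcal Ky\|_T\le C|I|^{\theta/2}(1+\|z^*\|_T)\|y\|_t .
\]
So for each $y_0\in\EE$ the equation $y=y_0+\mathcal Ky$ is solved uniquely by contraction on successive short intervals. Thus $\mathrm{Id}-\mathcal K$ is a bounded bijection of $\EE$, and it has a bounded inverse. Equation \eqref{adj} reads $\Lambda\circ(\mathrm{Id}-\mathcal K)=\Lambda_0$, where
\[
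\Lambda_0(y)=\E\Big[Dg^*\,\bY(T)+\int_0^TDf^*(t)\bY(t)\,dt\Big]
\]
is a bounded form. Its only solution is $\Lambda=\Lambda_0\circ(\mathrm{Id}-\mathcal K)^{-1}$.
\end{proof}

\begin{rem}[Backward form]\label{rem:bsde}
Say that $q$ has a density $Q\in L^1([0,T];\R^{n\times d})$ if $\ip qk=\int_0^TQ\cdot k\,dt$ for all bounded $k\in\HH$. By (P2), this is always so when $H\ge1/2$. In that case put $\Ham^Q=\Ham+Q(t)\cdot\sigma$, which has the form of the Hamiltonian in \cite{DHA}. Along $(\bX^*,u^*,p)$, define
\begin{align*}
\zeta&=\partial_xg+\tilde\E[\partial_m\tilde g(X^*(T))],\\
F(s)&=\partial_x\Ham^Q(s)+\tilde\E[\partial_m\tilde\Ham^Q(s)(X^*(s))]\\
&\quad+\one_{\{s\le T-\delta\}}\Big(\partial_{\bar x}\Ham^Q(s+\delta)+\tilde\E[\partial_{\bar m}\tilde\Ham^Q(s+\delta)(X^*(s))]\Big),
\end{align*}
where a tilde means evaluation on the copy $\tilde\Omega$. Taking first $k=0$ and then $a=0$ in \eqref{adj}, and using Fubini's theorem, we obtain
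\[
p(t)=\E\Big[\zeta+\int_t^TF(s)\,ds\,\Big|\,\F_t\Big],\qquad
\ip qk=\E\Big[\zeta\cdot B(k)+\int_0^TF(s)\cdot B(k\one_{[0,s]})\,ds\Big].
\]
So $p$ solves an anticipated mean-field BSDE in the ordinary martingale sense, as it does in \cite{BJ17} without delay. It is coupled with a linear equation for the deterministic $q$.

For $H<1/2$, $Q$ is in general only a distribution. The contribution of $Q$ to $p$ is then the element of $\mathcal P$ that represents $a\mapsto\ip q{\Sigma^*(a,0)}$. By Lemma \ref{lem:S} it depends continuously on $q$. It is therefore the limit of the terms above along step functions converging to $q$, and these do have densities.
\end{rem}

Let $(p,q)$ solve \eqref{adj}, and introduce
\[
\LL(z,u)=\E\Big[g(\bX^z(T))+\int_0^T\Ham(t,\bX^z(t),u(t),p(t))\,dt\Big]+\ip q{S(z)} .
\]
Since $z^u=\Gamma_u(z^u)$, we have $\LL(z^u,u)=J(u)+\Lambda(z^u)$. Hence
\begin{equation}\label{exact}
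J(u)-J(u^*)=\LL(z^u,u)-\LL(z^*,u^*)-\Lambda(z^u-z^*).
\end{equation}
By Lemmas \ref{lem:diff} and \ref{lem:S}, the adjoint equation says that
\begin{equation}\label{frechet}
\LL(z^*+y,u^*)=\LL(z^*,u^*)+\Lambda(y)+o(\|y\|_T).
\end{equation}

\begin{thm}[Necessary condition of optimality]\label{thm:nec}
Let $H\in(0,1)$ and let $\UU$ be a separable metric space. Assume (A1) and (A2), and, if $H<1/2$, assume (A3) with $\gamma>1-2H$. Let $u^*$ be optimal and let $(p,q)$ be the solution of \eqref{adj}. Then
\begin{equation}\label{max}
\Ham(t,\bX^*(t),u^*(t),p(t))=\max_{w\in\UU}\Ham(t,\bX^*(t),w,p(t))\qquad dt\otimes d\PP\text{-a.e.}
\end{equation}
\end{thm}

\begin{proof}
Let $v\in\mathcal A$. The functions
\[
\beta(t)=\|b(t,\bX^*(t),v(t))-b^*(t)\|,\qquad\eta(t)=\E\big[\Ham(t,\bX^*(t),v(t),p(t))-\Ham^*(t)\big]
\]
are integrable. Let $t_0\in(0,T)$ be a Lebesgue point of both. Let $u^\varepsilon$ be equal to $v$ on $I_\varepsilon=[t_0,t_0+\varepsilon]$ and to $u^*$ elsewhere, and put $z^\varepsilon=z^{u^\varepsilon}$. Since $K_{u^\varepsilon}\le K_v+K_{u^*}$, estimate \eqref{stab} gives $\|z^\varepsilon-z^*\|_T=O(\varepsilon)$. By \eqref{exact} and \eqref{frechet},
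\[
J(u^\varepsilon)-J(u^*)=\LL(z^\varepsilon,u^\varepsilon)-\LL(z^\varepsilon,u^*)+o(\varepsilon).
\]
The difference on the right is the integral over $I_\varepsilon$ of
\[
\E\big[\Ham(t,\bX^{z^\varepsilon}(t),v(t),p(t))-\Ham(t,\bX^{z^\varepsilon}(t),u^*(t),p(t))\big].
\]
We have $|D\Ham|\le\chi+L|\bx|+L|p|$ and $p\in\mathcal P$. So this expectation is $\eta(t)+O(\varepsilon)$, uniformly for almost all $t$. Optimality now gives
\[
0\ge J(u^\varepsilon)-J(u^*)=\varepsilon\,\eta(t_0)+o(\varepsilon).
\]
Thus $\eta\le0$ almost everywhere.

Fix $w\in\UU$, and let $E_w$ be the progressively measurable set on which $\Ham(t,\bX^*(t),w,p(t))>\Ham^*(t)$. The control equal to $w$ on $E_w$ and to $u^*$ elsewhere is admissible. For this control, $\eta\le0$ forces $E_w$ to be null. We let $w$ run through a countable dense subset of $\UU$ and use the continuity of $\Ham$ in the control to obtain \eqref{max}.
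\end{proof}

\begin{rem}
If $\UU$ is a convex subset of a Euclidean space and $b,f$ are differentiable in $u$, then \eqref{max} gives $\partial_u\Ham^*(t)\cdot(w-u^*(t))\le0$ for all $w\in\UU$. This is the pointwise form of the variational inequality in \cite[Theorem 4.1]{DHA}, where it is written with the sign of a minimization problem.
\end{rem}

\section{Sufficient maximum principle}

Let $u^*\in\mathcal A$ and let $(p,q)$ be its adjoint pair. Put $\hat\Ham(t,\bx)=\sup_{w\in\UU}\Ham(t,\bx,w,p(t))$ and
\[
\hat\LL(z)=\E\Big[g(\bX^z(T))+\int_0^T\hat\Ham(t,\bX^z(t))\,dt\Big]+\ip q{S(z)} .
\]
The supremum can be taken over a countable set, so $\hat\Ham$ is measurable. The functional $\hat\LL$ takes values in $(-\infty,\infty]$, and $\hat\LL\ge\LL(\cdot,u)$ for every $u\in\mathcal A$.

\begin{thm}[Sufficient condition of optimality]\label{thm:suff}
Under the standing assumptions, suppose that $u^*$ satisfies \eqref{max} and that $\hat\LL$ is concave on $\EE$. Then $u^*$ is optimal. The functional $\hat\LL$ is concave if $g$ is concave and one of the following conditions holds:
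\begin{enumerate}
\item $\hat\Ham(t,\cdot)$ is concave almost everywhere, and $z\mapsto\ip q{S(z)}$ is concave;
\item $q$ has a density $Q$, and $\hat\Ham(t,\cdot)+Q(t)\cdot\sigma(t,\cdot)$ is concave almost everywhere.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{max}, $\hat\LL(z^*)=\LL(z^*,u^*)$. Let $u\in\mathcal A$, $y=z^u-z^*$ and $\varepsilon>0$. Concavity gives
\[
\varepsilon\hat\LL(z^*+y)+\hat\LL(z^*-\varepsilon y)\le(1+\varepsilon)\hat\LL(z^*).
\]
We bound the two terms on the left from below by $\varepsilon\LL(z^u,u)$ and $\LL(z^*-\varepsilon y,u^*)$. With \eqref{frechet} this yields
\[
\varepsilon\big(\LL(z^u,u)-\LL(z^*,u^*)\big)\le\LL(z^*,u^*)-\LL(z^*-\varepsilon y,u^*)=\varepsilon\Lambda(y)+o(\varepsilon).
\]
Dividing by $\varepsilon$, letting $\varepsilon\to0$ and using \eqref{exact}, we get $J(u)\le J(u^*)$. The last assertion holds because $z\mapsto\bX^z(t)$ is affine.
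\end{proof}

If $\UU$ is convex and $\Ham^Q$ is jointly concave in $(\bx,u)$, which is the type of hypothesis used in \cite[Theorem 5.1]{DHA}, then the second condition holds.

\section{Sharpness of the exponent}\label{sec:sharp}

\begin{thm}\label{thm:sharp}
Let $H<1/2$. There is a problem with $n=d=1$, $x_0=0$ and $\UU$ a compact interval which has the following properties.
\begin{enumerate}
\item Assumptions (A1) and (A2) hold, and (A3) holds with $\gamma=1-2H$.
\item The state equation has a unique solution for every control.
\item There is an optimal control for which \eqref{max} fails for every real-valued process $p$.
\end{enumerate}
There is also such a problem with $\gamma=\frac12-H$ in place of $1-2H$ and with $\sigma$ independent of time.
\end{thm}

\begin{proof}
Let $\alpha=\frac12-H$ and $T=1+2\pi$, and take $\kappa=4$ for the first assertion and $\kappa=2$ for the second. Let $\UU=[0,u_0]$, with $u_0<1$ to be chosen. The function $\phi(u)=u(\log\frac1u)^{1/3}$, with $\phi(0)=0$, is continuous and concave on $\UU$. Writing $\langle m\rangle$ for the mean of $m$, we set
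\[
b=1+u\one_{[0,1]}(t),\qquad f=\phi(u)\one_{[0,1]}(t),\qquad
\sigma(t,m)=-\sum_{j\ge1}2^{-j}\kappa^{-j\alpha}\sin\big((\kappa^j-2^j)t+2^j\langle m\rangle\big).
\]
We use the elementary bound $\sum_{j\ge1}\lambda^{-j\beta}\min\{1,\lambda^jr\}\le Cr^\beta$, valid for $\lambda>1$ and $0<\beta<1$. For $\kappa=4$ it shows that $\sigma$ and $D\sigma$ are $\alpha$-H\"older in time and that $D\sigma$ is $2\alpha$-H\"older in the mean. For $\kappa=2$, $\sigma$ does not depend on time and $D\sigma$ is $\alpha$-H\"older. So (A2) and (A3) hold with the stated exponents.

Any solution has mean $t+\E\int_0^{t\wedge1}u\,ds$, which is Lipschitz in $t$. The corresponding integrand $h(t)=\sigma(t,M(t))$ is H\"older of order $1-H>\alpha$, so it belongs to $\HH$. This proves existence and uniqueness. With $v=\E\int_0^1u\,dt\in[0,u_0]$, we have
\begin{equation}\label{hv}
h(t)=-\sum_{j\ge1}2^{-j}\kappa^{-j\alpha}\sin(\kappa^jt+2^jv),\qquad t\in[1,T].
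\end{equation}

To define $g$, consider the linear form
\[
\Phi(k)=\sum_{j\ge1}j^{-2/3}\kappa^{j\alpha}\int_1^Tk(t)\cos(\kappa^jt)\,dt .
\]
We claim that it is bounded on $\HH$. Let $k_1=k\one_{[1,T]}$, and let $(c_l)$ be the Fourier coefficients of its $2\pi$-periodization. For $0<\tau<1$, the function $k_1(\cdot+\tau)-k_1$ is supported in an interval shorter than two periods. Parseval's identity therefore gives
\[
\sum_l|e^{il\tau}-1|^2|c_l|^2\le C\|k_1(\cdot+\tau)-k_1\|_{L^2}^2 .
\]
Integrating against $\tau^{-1-2\alpha}d\tau$ and using \eqref{gagliardo} and (P1), we get $\sum_l|l|^{2\alpha}|c_l|^2\le C\|k\|_\HH^2$. The claim follows from the Cauchy--Schwarz inequality, since $\sum j^{-4/3}<\infty$.

Hence $\Phi(k)=\E[\xi B(k)]$ for a nonzero Wiener integral $\xi$. As $\Phi$ vanishes on functions supported in $[0,1]$, $\xi$ is independent of $\F_1$. The variable $\zeta=\sqrt{\pi/2}\,\|\xi\|\operatorname{sgn}\xi$ is bounded, centred and independent of $\F_1$. By Gaussian regression, $\E[\zeta B(k)]=\Phi(k)$. We take $g=\zeta x$, so that (A1) holds.

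The drift does not contribute to $\E[\zeta X(T)]$. By \eqref{hv} and orthogonality,
\[
J(u)=\E\int_0^1\phi(u(t))\,dt-\psi(v),\qquad\psi(v)=\pi\sum_{j\ge1}j^{-2/3}2^{-j}\sin(2^jv).
\]
For small $v>0$ let $j_0=\lfloor\log_2(1/v)\rfloor$. We use $\sin x\ge x/2$ in the terms with $j\le j_0$ and $|\sin x|\le1$ in the others. This gives $\psi(v)\ge\pi v(\frac12j_0^{1/3}-2)$. Since $\pi/2>1$, we can choose $u_0$ so that $\psi\ge\phi$ on $[0,u_0]$. By Jensen's inequality,
\[
J(u)\le\phi(v)-\psi(v)\le0=J(0),
\]
so $u^*=0$ is optimal. For $t<1$, condition \eqref{max} would mean that $\phi(w)+p(t)w\le0$ for all $w\in[0,u_0]$. This is impossible, because $\phi(w)/w\to\infty$ as $w\downarrow0$.
\end{proof}

Since $D\sigma$ is bounded, (A3) becomes weaker as $\gamma$ decreases. So, for $H<1/2$, the maximum principle holds for all problems satisfying (A1)--(A3) if and only if $\gamma>1-2H$. The second example shows that $C^1$ coefficients are not enough for any $H<1/2$, even when $\sigma$ does not depend on time. In the smaller class of time-independent $\sigma$ and constant initial paths, our results place the threshold in $[\frac12-H,1-2H]$ but do not determine it.

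\section{Applications}

In both examples $n=d=1$, $x_0=0$, $\delta<T$, and $H\in(0,1)$ is arbitrary.

\subsection{A two-valued control with delayed noise intensity}

Let $T\le2\delta$ and $\UU=\{-1,1\}$, and let $\phi$ be concave with a bounded Lipschitz derivative. Consider
\[
dX(t)=u(t)\,dt+\E[\phi(X(t-\delta))]\,dB(t),\qquad J(u)=\E[B(T)X(T)].
\]
Suppose that $k\in\HH$ is bounded and vanishes on $[0,\delta]$. Then $\Sigma^*(0,k)=0$, because $T\le2\delta$. So \eqref{adj} gives
\[
\ip qk=\E[B(T)B(k)]=\int_0^TQ_0(t)k(t)\,dt,\qquad Q_0(t)=H\big(t^{2H-1}+(T-t)^{2H-1}\big).
\]
We apply this to $k=\Sigma^*(a,0)$ and obtain
\begin{equation}\label{pbang}
p(t)=\E\Big[B(T)+\int_t^{t\vee(T-\delta)}Q_0(s+\delta)\,\phi'(X^*(s))\,ds\,\Big|\,\F_t\Big].
\end{equation}
We apply it also to $k=S(z)-\phi(0)$. Since $Q_0>0$, this shows that $z\mapsto\ip q{S(z)}$ is concave. Moreover $g$ is linear and $\hat\Ham=|p(t)|$. By Theorems \ref{thm:nec} and \ref{thm:suff}, a control $u^*$ is optimal if and only if $u^*p=|p|$ almost everywhere, with $p$ given by \eqref{pbang}.

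\begin{rem}
For $\phi\equiv1$ the optimal control is $\operatorname{sgn}\E[B(T)|\F_t]$. The fractional BSDE $dp=q\,dB$, $p(T)=B(T)$, of the type used in \cite{DHA}, is solved by $(B,1)$ and would select $\operatorname{sgn}B(t)$. For $H\ne1/2$ and $0<t<T$ these two signs differ with positive probability. Indeed, the two Gaussian variables are not proportional, because $s\mapsto\E[B(T)B(s)]$ is smooth at $s=t$ while $s\mapsto\E[B(t)B(s)]$ is not smooth as $s\uparrow t$. This is why our adjoint process is built from ordinary conditional expectations.
\end{rem}

\subsection{A linear-quadratic problem with delay}

Let $\UU=\R$ and let $\beta_1,\beta_2,\beta_3$ be constants. Consider
\begin{gather*}
dX(t)=\big(\beta_1X(t-\delta)+u(t)\big)dt+\big(\beta_2+\beta_3\E[X(t)]\big)dB(t),\\
J(u)=-\frac12\Big(\operatorname{Var}X(T)+\E\int_0^Tu(t)^2dt\Big).
\end{gather*}
The admissible controls are the square-integrable ones. With $\zeta=\E[X^*(T)]-X^*(T)$, the adjoint equation becomes
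\begin{align*}
p(t)&=\E\Big[\zeta+\beta_1\int_t^{t\vee(T-\delta)}p(s+\delta)\,ds\,\Big|\,\F_t\Big]+\beta_3\ip q{\one_{[t,T]}},\\
\ip qk&=\E\Big[\zeta B(k)+\beta_1\int_0^{T-\delta}p(s+\delta)B(k\one_{[0,s]})\,ds\Big],\qquad k\in\HH .
\end{align*}
By Theorem \ref{thm:state}, the map $u\mapsto z^u$ is affine and continuous. So $J$ is continuous and strongly concave, and it has exactly one maximizer. Here $g$ is concave, and $\hat\Ham$ and $\sigma$ are affine. By Theorems \ref{thm:nec} and \ref{thm:suff}, $u^*$ is optimal if and only if $u^*=p$. Consequently, the forward-backward system formed by the state equation with $u=p$ and the two equations above has exactly one solution, for every Hurst parameter and with no smallness condition on $T$.

\end{document}
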